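\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{A short convergence proof for an adaptive cubic regularization method for eigenvalues of tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} In this paper, we give a short direct proof of the global convergence of ACRCET, the adaptive cubic regularization method of Chang and Zhu for H- and Z-eigenvalues of even order symmetric tensors. One Taylor estimate along the Cayley curve controls both the regularization parameter and the step size, and a telescoping sum finishes the proof. We show that the objective values converge to an eigenvalue when the regularization parameters are positive, and that the whole gradient sequence tends to zero when the trial steps are bounded. The original proof of the latter conclusion uses boundedness tacitly, but the original statement omits it. An explicit example shows that the statement is false without an additional hypothesis. A positive lower bound on the step sizes or on the regularization parameters may replace boundedness.

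\section{Introduction}

The study of tensor eigenvalues goes back to Qi \cite{Qi} and Lim \cite{Lim}. For a symmetric tensor of even order, the H- and Z-eigenvalues are the stationary values of a quotient of two forms on the unit sphere, so they can be computed by optimization methods. Kolda and Mayo \cite{KM} found Z-eigenpairs by a shifted power iteration. Chen et al.\ \cite{CQW} and Chang et al.\ \cite{CCQ} searched along curves given by the Cayley transform, for Hankel tensors and hypergraph tensors respectively.

Cubic regularization of Newton's method is due to Griewank \cite{Gr} and to Nesterov and Polyak \cite{NP}. Cartis et al.\ \cite{CGT} developed its adaptive form, which Agarwal et al.\ \cite{ABBC} analyzed on manifolds. These adaptive methods discard a failed trial step. Nocedal and Yuan \cite{NY}, in the trust region setting, backtrack along it instead. Chang and Zhu \cite{CZ} combined a cubic model with backtracking along the Cayley curve and called the method ACRCET. Since it moves even at unsuccessful iterations, the theorems of \cite{CGT,ABBC} do not apply to it.

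The main result of Chang and Zhu \cite[Theorem 4.2]{CZ} asserts that the gradients $\g_k$ tend to zero along every infinite run. Their proof consists of three arguments by contradiction: one to bound the step sizes $\alpha_k$ away from zero, one for $\liminf\|\g_k\|=0$, and one, with two interlaced subsequences, for the full limit. We replace all three by the inequalities
\[
\delta_k\ge c\|\g_k\|^2,\qquad
\alpha_k\ge\min\Big\{1,\frac{\kappa\delta_k}{\|\p_k\|^3}\Big\},\qquad
f_k-f_{k+1}\ge\eta_1\alpha_k^2\delta_k .
\]
Here $f_k$ is the objective value, $\p_k$ is the trial step, $\delta_k$ is the decrease that the model predicts for it, and $c,\kappa,\eta_1$ are positive constants. Each inequality holds at every iteration and is proved below from elementary calculus.

The statement of that theorem needs a correction. The proof of \cite[Lemma 4.2]{CZ} takes a limit of trial steps along a subsequence, which presupposes that they are bounded. The algorithm does not guarantee this, and Example 1 below shows that \emph{the theorem is false as printed}. We prove $\g_k\to0$ under this tacit hypothesis. We also prove it whenever $\inf\alpha_k>0$, which is the conclusion of that lemma and the basis of the rest of the original argument. Thus every run to which the original argument applies is covered, for all admissible parameters and inexact trial steps. The other convergence claims of \cite{CZ}, that $\liminf\|\g_k\|=0$ and that $f_k$ tends to an eigenvalue, are proved with neither hypothesis.

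The ingredients have precedents. The Cauchy decrease estimate and the upper bound on the regularization parameter come from \cite{CGT}, and \cite[Lemma 2]{ABBC} derives the latter from a cubic Taylor bound along a retraction. Royer and Wright \cite{RW} bound backtracking step sizes by comparison with a cubic remainder. Curtis et al.\ \cite{CLR} point out that a decrease of order $\|\g_k\|^2$ gives the limit without passing through the lower limit. Our contribution is to make these ideas work for ACRCET and to show, by examples, which hypotheses cannot be dropped.

The paper is arranged as follows. Section 2 fixes notation and Section 3 states the algorithm. Section 4 contains the entire convergence proof. The examples are in Section 5, and Section 6 concludes.

\section{Preliminary}

Throughout, $r$ is even, $\mathcal{A}=(a_{i_1\cdots i_r})$ is a real symmetric tensor of order $r$ and dimension $n$, and $\mathbb{S}^{n-1}$ is the unit sphere. The symbol $\|\cdot\|$ stands for the Euclidean norm and the operator norms it induces. We write
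\[
\mathcal{A}\x^r=\sum_{i_1,\dots,i_r=1}^n a_{i_1\cdots i_r}x_{i_1}\cdots x_{i_r},
\qquad \mathcal{A}\x^{r-1}=\frac1r\nabla(\mathcal{A}\x^r).
\]

\begin{Definition}[\cite{Qi}]
Let $\lambda\in\mathbb{R}$ and $\x\in\mathbb{S}^{n-1}$. We call $\lambda$ an H-eigenvalue with eigenvector $\x$ if $\mathcal{A}\x^{r-1}=\lambda(x_1^{r-1},\dots,x_n^{r-1})^T$, and a Z-eigenvalue with eigenvector $\x$ if $\mathcal{A}\x^{r-1}=\lambda\x$.
\end{Definition}

\section{Computation of eigenvalues of tensors}

In this section, we recall the model and the method of \cite{CZ}.

\subsection{The optimization model}

Let $\mathcal{B}\x^r=\sum_i x_i^r$ in the H-case and $\mathcal{B}\x^r=\|\x\|^r$ in the Z-case. The objective function and its gradient are
\[
f(\x)=\frac{\mathcal{A}\x^r}{\mathcal{B}\x^r},\qquad
\nabla f(\x)=\frac{r}{\mathcal{B}\x^r}\big(\mathcal{A}\x^{r-1}-f(\x)\mathcal{B}\x^{r-1}\big).
\]
So a unit vector $\x$ is an eigenvector exactly when $\nabla f(\x)=0$, and its eigenvalue is then $f(\x)$.

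The function $f$ is smooth away from the origin and homogeneous of degree zero. Hence $\x^T\nabla f(\x)=0$, and the $j$th derivative of $f$ is homogeneous of degree $-j$. By compactness of the sphere, there is $M>0$ such that
\begin{equation}\label{M}
|f(\x)|,\ \|\nabla f(\x)\|,\ \|\nabla^2f(\x)\|,\ \|\nabla^3f(\x)\|\le M
\qquad\text{whenever }\|\x\|\ge1 .
\end{equation}

\subsection{The cubic model and the trial step}

For an iterate $\x_k\in\mathbb{S}^{n-1}$, put $f_k=f(\x_k)$, $\g_k=\nabla f(\x_k)$, $P_k=I-\x_k\x_k^T$ and $B_k=P_k\nabla^2f(\x_k)P_k$. The model is
\[
m_k(\p)=f_k+\g_k^T\p+\tfrac12\p^TB_k\p+\tfrac13\sigma_k\|\p\|^3 .
\]
A trial step is any descent direction $\p_k\in\mathbb{R}^n$ that does at least as well as the Cauchy point:
\begin{align}
m_k(\p_k)&\le m_k(-\tau\g_k)\quad\text{for all }\tau\ge0,\label{cauchy}\\
\g_k^T\p_k&\le0.\label{descent}
\end{align}
The pseudocode in \cite{CZ} displays only \eqref{cauchy}. However, Section 3.2 of that paper specifies a descent direction, and the proofs of its Lemmas 4.2 and 4.3 use \eqref{descent}. This condition costs nothing, since a step violating it is improved by a change of sign. In particular, it holds for any minimizer of $m_k$ over a subspace. Example 2 shows that it cannot be omitted.

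\subsection{Curvilinear search and parameter tuning}

In terms of the tangential part $\bv_k=P_k\p_k$, the Cayley curve of \cite{CZ} is
\begin{equation}\label{cayley}
\x_k^+(\alpha)=\frac{(4-\alpha^2\|\bv_k\|^2)\x_k+4\alpha\bv_k}{4+\alpha^2\|\bv_k\|^2}\in\mathbb{S}^{n-1}.
\end{equation}
This is the formula given there, after the substitution $\p_k=\bv_k+(\p_k^T\x_k)\x_k$. Define
\[
d_k(\alpha)=f_k-m_k(\alpha\p_k),\qquad \delta_k=d_k(1),\qquad
\rho_k(\alpha)=\frac{f_k-f(\x_k^+(\alpha))}{d_k(\alpha)} .
\]
If $\g_k\neq0$, then \eqref{cauchy} with small $\tau$ gives $\delta_k>0$, and so $\p_k\ne0$.

\begin{algorithm}[ht]
\caption{ACRCET \cite{CZ}}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $0<\gamma_1<1<\gamma_2\le\gamma_3$, $0<\eta_1\le\eta_2<1$, $\sigma_0>0$ and $\x_0\in\mathbb{S}^{n-1}$.
\FOR{$k=0,1,\dots$, as long as $\g_k\ne0$,}
\STATE Take any $\p_k$ satisfying \eqref{cauchy} and \eqref{descent}.
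\STATE Let $\alpha_k$ be the first of $1,\gamma_1,\gamma_1^2,\dots$ with $\rho_k(\alpha_k)\ge\eta_1$.
\STATE Put $\x_{k+1}=\x_k^+(\alpha_k)$ and choose
\[
\sigma_{k+1}\in\begin{cases}
[0,\sigma_k] & \text{if }\alpha_k=1\text{ and }\rho_k(1)>\eta_2,\\
{}[\sigma_k,\gamma_2\sigma_k] & \text{if }\alpha_k=1\text{ and }\rho_k(1)\le\eta_2,\\
{}[\gamma_2\sigma_k,\gamma_3\sigma_k] & \text{if }\alpha_k<1.
\end{cases}
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

In this section, we first estimate $f$ along the Cayley curve. Then we deduce the three inequalities of the introduction and sum the decreases.

\begin{Lemma}\label{taylor}
Let $L=7M$. For all $\alpha\ge0$,
\[
f_k-f(\x_k^+(\alpha))\ge d_k(\alpha)+\tfrac13(\sigma_k-L)\alpha^3\|\p_k\|^3 .
\]
\end{Lemma}
\begin{proof}
Put $\s=\alpha\bv_k$. Since $\s\perp\x_k$, the bounds \eqref{M} hold on $\x_k+\mathbb{R}\s$. If $\|\s\|<1$, then by \eqref{cayley} the point $\x_k^+(\alpha)$ is a positive multiple of $\x_k+4\s/(4-\|\s\|^2)$, which lies within $\|\s\|^3/3$ of $\x_k+\s$. By homogeneity and the mean value theorem,
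\[
f(\x_k^+(\alpha))\le f(\x_k+\s)+2M\|\s\|^3 .
\]
This also holds for $\|\s\|\ge1$, because $|f|\le M$. Taylor's theorem now gives
\[
f(\x_k^+(\alpha))\le f_k+\g_k^T\s+\tfrac12\s^T\nabla^2f(\x_k)\s+\big(\tfrac16+2\big)M\|\s\|^3 .
\]
To finish, use $\g_k^T\s=\alpha\g_k^T\p_k$, $\s^T\nabla^2f(\x_k)\s=\alpha^2\p_k^TB_k\p_k$ and $\|\s\|\le\alpha\|\p_k\|$.
\end{proof}

The case $\alpha=1$ bounds $\sigma_k$ from above, and hence $\delta_k$ from below.

\begin{Lemma}\label{model}
There is a constant $c>0$ such that $\delta_k\ge c\|\g_k\|^2$ for all $k$.
\end{Lemma}
\begin{proof}
If $\sigma_k\ge L$, Lemma \ref{taylor} gives $\rho_k(1)\ge1$, so $\sigma_{k+1}\le\sigma_k$. Otherwise $\sigma_{k+1}\le\gamma_3L$. Thus $\sigma_k\le\bar\sigma:=\max\{\sigma_0,\gamma_3L\}$ for all $k$. Taking $\tau=1/(1+M+\bar\sigma M)$ in \eqref{cauchy}, we get
\[
\delta_k\ge\tau\|\g_k\|^2\big(1-\tfrac12\tau M-\tfrac13\tau^2\bar\sigma M\big)\ge\tfrac12\tau\|\g_k\|^2 .\qedhere
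\]
\end{proof}

Next we treat the search. The predicted decrease is at least quadratic in $\alpha$, whereas the error in Lemma \ref{taylor} is cubic.

\begin{Lemma}\label{search}
The search for $\alpha_k$ terminates. With $\kappa=3\gamma_1(1-\eta_1)/L$,
\[
\alpha_k\ge\min\Big\{1,\frac{\kappa\delta_k}{\|\p_k\|^3}\Big\}
\qquad\text{and}\qquad f_k-f_{k+1}\ge\eta_1\alpha_k^2\delta_k .
\]
\end{Lemma}
\begin{proof}
For $0<\alpha\le1$, condition \eqref{descent} gives
\[
d_k(\alpha)=\alpha^2\delta_k+\alpha(1-\alpha)\big(-\g_k^T\p_k+\tfrac13\alpha\sigma_k\|\p_k\|^3\big)\ge\alpha^2\delta_k>0 .
\]
So an accepted $\alpha$ lowers $f$ by at least $\eta_1\alpha^2\delta_k$. If $\alpha$ is rejected, then $f_k-f(\x_k^+(\alpha))<\eta_1d_k(\alpha)$, and Lemma \ref{taylor} yields
\[
\tfrac13L\alpha^3\|\p_k\|^3>(1-\eta_1)d_k(\alpha)\ge(1-\eta_1)\alpha^2\delta_k .
\]
Hence the next trial value $\gamma_1\alpha$ exceeds $\kappa\delta_k/\|\p_k\|^3$. This proves termination and the bound on $\alpha_k$.
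\end{proof}

A finite run stops at an eigenvector. For an infinite run, Lemma \ref{search} and $|f|\le M$ give
\begin{equation}\label{sum}
\sum_{k=0}^\infty\alpha_k^2\delta_k\le\frac{2M}{\eta_1},
\qquad\text{and so}\qquad \alpha_k^2\delta_k\to0 .
\end{equation}
Both convergence theorems follow from \eqref{sum}. The first contains \cite[Theorem 4.1]{CZ}. It takes $\sigma_k>0$, as does the analysis in \cite{CZ}, which divides by $\sigma_k$.

\begin{Theorem}\label{liminf}
In an infinite run of Algorithm \ref{alg} with all $\sigma_k>0$, the set $S=\{k:\alpha_k=1\}$ is infinite and $\g_k\to0$ along $S$. In particular, $\liminf_{k\to\infty}\|\g_k\|=0$, and $f_k$ decreases to an eigenvalue of $\mathcal{A}$.
\end{Theorem}
\begin{proof}
The positive sequence $\sigma_k$ is bounded by $\bar\sigma$ and grows by a factor of at least $\gamma_2>1$ at each $k\notin S$. So $S$ is infinite. On $S$ we have $c\|\g_k\|^2\le\alpha_k^2\delta_k\to0$. Any cluster point of $\{\x_k\}_{k\in S}$ is therefore an eigenvector, and its eigenvalue is the limit of the decreasing sequence $f_k$.
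\end{proof}

The second is the main theorem \cite[Theorem 4.2]{CZ}, with its missing hypothesis supplied. Its proof does not use Theorem \ref{liminf}.

\begin{Theorem}\label{main}
Suppose that an infinite run of Algorithm \ref{alg} satisfies at least one of
\[
\text{\rm(a)}\ \sup_k\|\p_k\|<\infty,\qquad
\text{\rm(b)}\ \inf_k\alpha_k>0,\qquad
\text{\rm(c)}\ \inf_k\sigma_k>0 .
\]
Then
\[
\lim_{k\to\infty}\|\g_k\|=0 .
\]
\end{Theorem}
\begin{proof}
By Lemma \ref{model}, it is enough to show $\delta_k\to0$. Under (b), this is immediate from \eqref{sum}. Under (a), say $\|\p_k\|\le R$, it follows from Lemma \ref{search} and \eqref{sum}, since
\[
\min\{\delta_k,\ \kappa^2R^{-6}\delta_k^3\}\le\alpha_k^2\delta_k\to0 .
\]
Finally, (c) implies (a), because $\delta_k>0$ forces $\frac13\sigma_k\|\p_k\|^2<M+\frac12M\|\p_k\|$.
\end{proof}

Condition (c) can always be arranged within Algorithm \ref{alg}, by never lowering $\sigma_k$ below a fixed $\sigma_{\min}\in(0,\sigma_0]$. This safeguard is standard; see \cite{ABBC}.

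\section{Examples}

The proof is complete, and this section serves only to justify its hypotheses. Yuan \cite{Yu} showed that the gradients of a trust region method need not tend to zero when every decrease is accepted. The failure in Example 1 has a different cause, namely backtracking from very long trial steps.

Both examples use a symmetric matrix $A$ and the Z-eigenvalue problem for $\mathcal{A}\x^r=(\x^TA\x)\|\x\|^{r-2}$, with any even $r$. Then $f(\x)=\x^TA\x/\|\x\|^2$ and
\begin{equation}\label{quad}
\g_k=2(A-f_kI)\x_k,\qquad B_k=2P_k(A-f_kI)P_k .
\end{equation}
By dropping the cubic term from $m_k(-\tau\g_k)$, we see that \eqref{cauchy} holds whenever
\begin{equation}\label{test}
\g_k^TB_k\g_k>0\qquad\text{and}\qquad \delta_k\ge C_k:=\frac{\|\g_k\|^4}{2\g_k^TB_k\g_k}.
\end{equation}

\medskip\noindent\textbf{Example 1 (Unbounded trial steps).}
We take the parameters of the experiments in \cite{CZ},
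\[
\eta_1=0.1,\quad\eta_2=0.5,\quad\gamma_1=0.25,\quad\gamma_2=1.2,\quad\gamma_3=2,
\]
and construct a run with $\sigma_k>0$ and $\g_k^T\p_k<0$ for all $k$, in which $\g_k\not\to0$.

Let $A=\operatorname{diag}(0,0,1,1,-1)$, $\varphi_k=25^{-k-1}$ and
\[
\x_k=\begin{cases}
\Big(\sqrt{\tfrac25},\ \sqrt{\tfrac35-\varphi_k},\ \sqrt{\varphi_k},\ 0,\ 0\Big)^T,& k\text{ even},\\[2mm]
\Big(\sqrt{\tfrac9{10}},\ 0,\ 0,\ \sqrt{\tfrac1{20}+\tfrac{\varphi_k}2},\ \sqrt{\tfrac1{20}-\tfrac{\varphi_k}2}\Big)^T,& k\text{ odd}.
\end{cases}
\]
These are unit vectors with
\begin{equation}\label{gram}
f_k=\varphi_k,\qquad \x_k^T\x_{k+1}=\tfrac35,\qquad \x_k^TA\x_{k+1}=0 .
\end{equation}
Hence $\bu_k=(5\x_{k+1}-3\x_k)/4$ is a unit vector orthogonal to $\x_k$. By \eqref{quad},
\[
\g_k^T\bu_k=-\tfrac32\varphi_k,\qquad \tfrac12\bu_k^TB_k\bu_k=-\tfrac38\varphi_k .
\]
Put $\p_k=t_k\bu_k$, where $t_k=1$ for even $k$ and $t_k=64^{k+1}$ for odd $k$. Put $\sigma_0=\varphi_0$, and for odd $k$ put $\sigma_k=\varphi_k/(50t_k^3)$ and $\sigma_{k+1}=2\sigma_k$. Then $\sigma_kt_k^3\le\varphi_k$ for all $k$. For $0<\alpha\le1$ and $t=\alpha t_k$, it follows that
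\begin{equation}\label{pred}
\big(\tfrac32t+\tfrac38t^2-\tfrac13\big)\varphi_k\le d_k(\alpha)\le\big(\tfrac32t+\tfrac38t^2\big)\varphi_k .
\end{equation}
We now check each rule of the algorithm.

\emph{The Cauchy condition.} Let $\mu_k=\|A\x_k\|^2$, which is $\varphi_k$ for even $k$ and $1/10$ for odd $k$. Since $A^3=A$,
\[
\|\g_k\|^2=4(\mu_k-\varphi_k^2),\qquad
\g_k^TB_k\g_k=8\varphi_k(1-3\mu_k+2\varphi_k^2)>0 .
\]
Using \eqref{pred}, and $t_k\ge1/\varphi_k$ for odd $k$, we obtain \eqref{test}:
\begin{align*}
C_k&=\frac{\varphi_k(1-\varphi_k)}{1-2\varphi_k}\le\frac{24}{23}\varphi_k<\frac{37}{24}\varphi_k\le\delta_k &&(k\text{ even}),\\
C_k&\le\frac1{70\varphi_k}<\frac{3}{8\varphi_k}\le\delta_k &&(k\text{ odd}).
\end{align*}

\emph{The search.} The successive values of $t$ are $t_k,t_k/4,\dots$, and $t_k$ is a power of $4$. The Cayley curve lies in the span of $\x_k$ and $\x_{k+1}$, where $f\ge0$ by \eqref{gram}. So the actual decrease is at most $\varphi_k$. Every trial with $t\ge4$ has $d_k(\alpha)>10\varphi_k$ by \eqref{pred}, and is rejected. At $t=1$ the trial point is $(3\x_k+4\bu_k)/5=\x_{k+1}$, and it is accepted with ratio at least
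\[
\frac{24/25}{15/8}=\frac{64}{125}>\eta_2 .
\]

\emph{The update.} For even $k$, we have $\alpha_k=1$, $\rho_k(1)>\eta_2$ and $0<\sigma_{k+1}\le\sigma_k$. For odd $k$, we have $\alpha_k=1/t_k<1$ and $\sigma_{k+1}=\gamma_3\sigma_k$.

This is therefore a run of Algorithm \ref{alg}. Along the odd indices, $\alpha_k\to0$ and $\|\g_k\|^2\to2/5$. So Lemma 4.2 and Theorem 4.2 of \cite{CZ} both fail as printed.

\medskip\noindent\textbf{Example 2 (Ascent directions).}
If \eqref{descent} is dropped, the method can cycle although (a), (b) and (c) all hold. Take $\eta_1=1/4$, the other parameters as in Example 1, and
\[
A=\begin{pmatrix}0&1&1\\1&-1&0\\1&0&K\end{pmatrix},\qquad
\y=(1,0,0)^T,\qquad \z=\tfrac15(3,4,0)^T .
\]
At $\y$ use the trial step $(0,4,0)^T$ and the parameter $\sigma_0$. At $\z$ use $\frac15(4,-3,0)^T$ and $2\sigma_0$. Formulas \eqref{cayley} and \eqref{quad} give the following values, which do not depend on $K$.
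\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{cc|cccc}
\hline
\x_k&\alpha&\x_k^+(\alpha)&f_k-f(\x_k^+(\alpha))&d_k(\alpha)&\lim_{\sigma_0\to0}\rho_k(\alpha)\\
\hline
\y&1&\frac15(-3,4,0)^T&\frac85&8-\frac{64}3\sigma_0&\frac15\\
\y&\frac14&\z&-\frac8{25}&-1-\frac13\sigma_0&\frac8{25}\\
\z&1&\y&\frac8{25}&\frac3{25}-\frac23\sigma_0&\frac83\\
\hline
\end{array}
\]
For small $\sigma_0$, the first trial is rejected, the other two are accepted, and the updates $\sigma_0\to2\sigma_0\to\sigma_0$ are allowed. The gradients at $\y$ and $\z$ do not depend on $K$ and have nonzero third entries. Hence $\g_k^TB_k\g_k\to\infty$ and $C_k\to0$ as $K\to\infty$, so \eqref{test} holds for large $K$. The iterates then alternate between two nonstationary points.

\section{Conclusion}

The global convergence of ACRCET follows from one cubic Taylor estimate, the inequality $d_k(\alpha)\ge\alpha^2\delta_k$ and a telescoping sum. With positive regularization parameters, the objective values always converge to an eigenvalue. Convergence of the whole gradient sequence needs a further hypothesis, and each of (a), (b) and (c) is enough. Example 1 exploits the freedom that the algorithm leaves in the trial step. We have not decided whether a particular subproblem solver, such as the Lanczos solver in the experiments of \cite{CZ}, makes the further hypothesis unnecessary.

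\begin{thebibliography}{99}

\bibitem{ABBC} N. Agarwal, N. Boumal, B. Bullins and C. Cartis. Adaptive regularization with cubics on manifolds. \emph{Math. Program.}, 188:85--134, 2021. arXiv:1806.00065.

\bibitem{CGT} C. Cartis, N. I. M. Gould and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results. \emph{Math. Program.}, 127:245--295, 2011.

\bibitem{CCQ} J. Chang, Y. Chen and L. Qi. Computing eigenvalues of large scale sparse tensors arising from a hypergraph. \emph{SIAM J. Sci. Comput.}, 38:A3618--A3643, 2016.

\bibitem{CZ} J. Chang and Z. Zhu. An adaptive cubic regularization method for computing extreme eigenvalues of tensors. arXiv:2209.04971, 2022.

\bibitem{CQW} Y. Chen, L. Qi and Q. Wang. Computing eigenvalues of large scale Hankel tensors. arXiv:1504.07413, 2015.

\bibitem{CLR} F. E. Curtis, Z. Lubberts and D. P. Robinson. Concise complexity analyses for trust-region methods. arXiv:1802.07843, 2018.

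\bibitem{Gr} A. Griewank. The modification of Newton's method for unconstrained optimization by bounding cubic terms. Technical Report NA/12, University of Cambridge, 1981.

\bibitem{KM} T. G. Kolda and J. R. Mayo. Shifted power method for computing tensor eigenpairs. \emph{SIAM J. Matrix Anal. Appl.}, 32:1095--1124, 2011.

\bibitem{Lim} L.-H. Lim. Singular values and eigenvalues of tensors: a variational approach. In \emph{Proc. IEEE CAMSAP}, 129--132, 2005.

\bibitem{NP} Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108:177--205, 2006.

\bibitem{NY} J. Nocedal and Y. Yuan. Combining trust region and line search techniques. In \emph{Advances in Nonlinear Programming}, Kluwer, 1998.

\bibitem{Qi} L. Qi. Eigenvalues of a real supersymmetric tensor. \emph{J. Symbolic Comput.}, 40:1302--1324, 2005.

\bibitem{RW} C. W. Royer and S. J. Wright. Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. \emph{SIAM J. Optim.}, 28:1448--1477, 2018.

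\bibitem{Yu} Y. Yuan. An example of non-convergence of trust region algorithms. In \emph{Advances in Nonlinear Programming}, Kluwer, 1998.

\end{thebibliography}

\end{document}
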